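# Reinforcement Learning based Constrained Optimal Control under Disturbances: Sharp Reward Weights and an Optimal Curriculum

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large rewards must be for reinforcement learning to enforce state and terminal constraints with probability one. Ni et al. gave sufficient weights for noiseless systems and left stochastic disturbances open. We consider a horizon $H$ and disturbances whose outcomes have probability at least $p$. First, necessary and sufficient conditions are given for their four-component reward; the required weights grow as $p^{-H}$. Next, a curriculum is constructed for fully observed systems. It finds all feasible inputs in $k$ stages whenever the ratio of reward range to critic error exceeds $2p^{-\lceil H/k\rceil}$, after which weights of noiseless size suffice. This threshold, including its constant, is then shown to be optimal among all adaptive curricula with arbitrary rewards. Finally, for agents with local observations and fixed integer $1/p$, no $k$-stage curriculum improves on $p^{-H}$ by more than a factor $O(kH)$.

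## 1. Introduction

Motion planning, formation change and rendezvous all require a system to reach a target before a deadline, stay safe on the way, and spend little. Reinforcement learning (RL) usually encodes these demands in one weighted reward. Small weights misstate the problem, while large weights make the values hard to learn accurately. Ni et al. [1] gave explicit weights under which maximizing the reward solves the constrained problem. Their theorem assumes noiseless dynamics, and they name stochastic disturbances as future work. We first review what is known about the two kinds of constraint.

For state constraints, finite exact penalties are known for deterministic systems [2, 3], and for constraints in expectation in terms of an unknown multiplier [4]. Under noise, Thomas et al. [3] outline a penalty that assumes irrecoverable actions fail quickly with a given probability. Nangue Tasse et al. [5] give a penalty in terms of a diameter and a controllability constant, which can be exponentially small. Sootla et al. [6] obtain almost sure safety in the limit of an infinite penalty.

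For terminal constraints, So et al. [7] treat deterministic minimum-cost reach-avoid problems by state augmentation. Pan et al. [8] give sufficient certificates in the stochastic case. Another route is the backward set recursion of Bertsekas and Rhodes [9]. Castellano et al. [10] learn such a recursion in finite models, Wang and Zhang [11] learn nested viable sets one step at a time, and Feng et al. [12] train reachability values over successive time windows. Thresholded safety critics are used in [13], among others.

In summary, existing methods either use one possibly enormous penalty or work backward in many steps. To our knowledge, it was not known how small the rewards can be for a given number of training stages. We make three contributions.

1. Building on [1], we find the exact set of valid weights under disturbances (Theorem 1). Even without noise, it is strictly larger than the set given in [1].
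2. We combine backward recursion with long-range penalties, and prove that the resulting trade-off between stages and reward size is optimal (Theorems 2 and 3, Corollary 2). The lower bound covers arbitrary adaptive, history-dependent rewards. This is the main result.
3. We show that this exponential saving is impossible under local observations, even with a centralized critic (Theorem 4).

Section 2 formulates the problem. Section 3 treats a single reward, Section 4 gives the curriculum, and Section 5 proves its optimality. Section 6 gives an example and Section 7 concludes.

**Notations:** $[N]=\{1,\dots,N\}$, $\mathbf 1\{\cdot\}$ is an indicator, and $\mathbb P$ and $\mathbb E$ denote probability and expectation.

## 2. Preliminary and Problem Formulation

### 2.1 Preliminary

A team of agents has joint control state $x(t)\in\mathbb R^d$ and joint input $u(t)\in U(t)$, with
$$x(t+1)=f\big(x(t),u(t),w(t)\big). \tag{1}$$
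The disturbances $w(t)\in W$ are independent and identically distributed. The last admissible time is $H\ge1$, which is $t_{\max}-1$ in [1].

**Assumption 1.** The set $W$ is finite and each outcome has probability at least $p$, where $p\in(0,\frac12]$ or $p=1$.

The noiseless case is $p=1$. Continuous disturbances are treated in Corollary 1.

The state space $\mathcal S$ is a set of pairs $s=(x,t)$ closed under (1). A state is *terminal* if $x$ lies in the target $F$, or $x$ lies outside the safe set $C$, or $t=H$. Otherwise it is *running*. A terminal state is *successful* if $x\in F\cap C$ and *failed* otherwise. An episode ends at the first terminal time $T_f$.

As in [1], each agent maps its observation, which includes $t$, deterministically to its input. The joint policies form a set $\Pi$. Under *full observation*, $\Pi$ consists of all state feedbacks.

### 2.2 Constrained Optimal Control Problem

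Let $c(x,u)\ge0$ be the stage cost, and let $K(s,\pi)$ be the expected cost accumulated from $s$ through time $T_f$. Given a running initial state $s^0$ at time $0$, the problem is
$$\min_{\pi\in\Pi}K(s^0,\pi)\quad\text{s.t.}\quad \mathbb P\big(x(T_f)\in F\cap C\big)=1. \tag{2}$$
Write $K^*$ for its value. A feasible policy succeeds for every disturbance sequence. It therefore stays feasible if the disturbances met in deployment are biased or correlated.

Let $\mathcal C(p,H,\tau)$, with $\tau>0$, be the class of problems that satisfy Assumption 1 and have a feasible policy of cost at most $\tau$.

## 3. Reward Design with Sharp Guarantees

The reward of [1] combines a terminal bonus, guidance, a penalty and the cost:
$$\mathcal R(s,u)=\alpha\mathbf 1\{x\in F\}+\beta\, l(s,u)-\lambda\mathbf 1\{x\notin C\}+\mu\, c(x,u). \tag{3}$$
Here $\alpha>0$, $\beta,\lambda\ge0$, $\mu\le0$, and the guidance function satisfies $|l|<\rho$ for a fixed $\rho>0$. Let $J(s^0,\pi)$ be the expected undiscounted return. For $p=1$ and $\mu<0$, Theorem 1 of [1] states that the conditions $\lambda>\alpha$, $\beta=0$, $\mu>-\alpha/\tau$ suffice.

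**Theorem 1.** The maximizers of $J(s^0,\cdot)$ coincide with the solutions of (2), for every problem in $\mathcal C(p,H,\tau)$ and every guidance function, if and only if
$$\beta=0,\qquad \mu<0,\qquad \min\{\alpha,\lambda\}>|\mu|\,\tau\,p^{-H}. \tag{4}$$

**Proof.** See Appendix A. ∎

Sufficiency is the usual exact-penalty comparison, as in [1, 5]. For $p=1$, the theorem removes the condition $\lambda>\alpha$. For $p<1$, it shows that no tuning of (3) avoids exponentially large weights. We next remove this growth with a curriculum.

## 4. Reward Design with a Curriculum

### 4.1 Stages and Solvers

Rewards can be rescaled freely, so their size is meaningful only relative to the learning error.

A *stage* specifies a return $G$ for every state–input sequence that leads from a running state to a terminal one. This covers arbitrary rewards, discounting, early stopping and dependence on history. The stage has *spread* at most $\Lambda$ if, for each starting pair $(s,u)$, the values of $G$ lie in an interval of length $\Lambda$. It also specifies a finitely supported restart distribution $\nu$ on running states.

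Let $Q_G(s,u)$ be the supremum of $\mathbb E[G]$ over all fully observed, history-dependent continuations of $(s,u)$. An *$\varepsilon$-solver*, with $\varepsilon>0$, returns:

- a critic $\hat Q$ with $|\hat Q-Q_G|\le\varepsilon$ at all running pairs;
- a policy in $\Pi$ whose expected return from $\nu$ is within $2\varepsilon$ of the best in $\Pi$.

Its errors are otherwise arbitrary. We measure reward size by the ratio $\Lambda/\varepsilon$.

### 4.2 A Backward Curriculum

Assume full observation, and define *viability* backward in time. A terminal state is viable if it is successful. An input at a running state is viable if all its successors are viable. A running state is viable if its set $A^*(s)$ of viable inputs is nonempty. A policy is feasible exactly when it uses viable inputs at all running states that it can reach.

Let $B_0$ be the set of failed states and let $A_0(s)=U(t)$. Stage $j=1,\dots,k$ uses only a penalty term, applied to a growing forbidden set:
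$$\begin{aligned}
G_j&=-\Lambda\,\mathbf 1\{\text{the episode visits }B_{j-1}\text{ after its first state}\},\\
A_j(s)&=\{u\in A_{j-1}(s):\hat Q_j(s,u)\ge-\varepsilon\},\\
B_j&=B_0\cup\{s\text{ running}:A_j(s)=\emptyset\}.
\end{aligned} \tag{5}$$
Inputs in $A_k(s)$ are *retained* and the others are *rejected*.

A final stage uses (3) with $\beta=0$, except that a rejected input incurs the penalty $-\lambda$ and ends the episode. Denote its expected return by $\bar J$. Let $\tilde\pi$ be any feedback that uses viable inputs at all viable running states, and let $\bar\tau$ bound $K(s,\tilde\pi)$ over viable $s$.

**Theorem 2.** Suppose that Assumption 1 holds and the state is fully observed. Let $k,L\ge1$ be integers with $\Lambda p^L>2\varepsilon$. Then the following hold for every $\varepsilon$-solver.

(i) At every running state $s=(x,t)$ we have $A^*(s)\subseteq A_k(s)$, with equality if $t\ge H-kL$.

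(ii) Suppose that (2) is feasible, $\mu<0$, and
$$\Delta:=(\alpha+\lambda)\,p^{\max\{H-kL,\,0\}}-|\mu|\bar\tau>0. \tag{6}$$
Then the maximizers of $\bar J(s^0,\cdot)$ are exactly the solutions of (2). Moreover, if $\delta<\Delta$, any feedback that is $\delta$-optimal for $\bar J$ from every viable running state is feasible and costs at most $K^*+\delta/|\mu|$.

**Proof.** See Appendix B. ∎

When $kL\ge H$, condition (6) reads $\alpha+\lambda>|\mu|\bar\tau$. The noiseless weights of [1], with $\bar\tau$ in place of $\tau$, are then valid under disturbances. Any selection from $A_k$ can serve as $\tilde\pi$. If rejected inputs are masked instead of penalized, every $\mu<0$ works and $\bar\tau$ is not needed.

**Remark 1.** Potential-based guidance [14], with zero potential at the end of an episode [15], can be added to every stage with any weight. It shifts the return by a known function of the starting state, which is subtracted before thresholding in (5).

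For continuous disturbances we pad the forbidden set, as is done in sampling-based reachability [16]. Let $\mathcal S=\mathbb R^d\times\{0,\dots,H\}$, let the input sets be finite, and let all data and critics be Borel. Run one stage for each $t=H-1,\dots,0$, with return $-\Lambda\mathbf 1\{\operatorname{dist}(x(t+1),B(t+1))\le r\}$, and retain the inputs at time $t$ with $\hat Q\ge-\varepsilon$. Here $B(t)$ consists of those $x$ for which $(x,t)$ is failed, or is running with no retained input.

**Corollary 1.** In place of Assumption 1, suppose that for some $r,p>0$,
$$\mathbb P\big(\|f(x,u,w)-f(x,u,\bar w)\|\le r\big)\ge p\quad\text{for all }x,\ u\text{ and }\bar w\in W.$$
Let $\Lambda p>2\varepsilon$. Let $\pi_0$ be a feedback that succeeds from $s^0$ for every disturbance sequence, even if arbitrary vectors of norm at most $2r$ are added to the successors. Then $\pi_0$ uses only retained inputs, and every policy that uses retained inputs wherever they exist succeeds for every disturbance sequence. Hence minimizing the cost over retained inputs gives a feasible policy no more expensive than $\pi_0$.

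**Proof.** See Appendix B. ∎

For additive noise uniform on a unit cube, with the maximum norm and $r\le1$, one may take $p=r^d$. The penalty is then independent of $H$.

## 5. Optimality of the Curriculum

A general *curriculum* knows all problem data except $f$. It chooses at most $k$ stages of spread at most $\Lambda$, adaptively and possibly at random, with unlimited computation. It may also make at most $n$ *simulator calls*, each returning a sampled successor of a chosen pair $(s,u)$.

The curriculum *solves* a problem if, for every $\varepsilon$-solver, it outputs with probability at least $2/3$ a feasible policy of cost at most $K^*+\tau/2$. Determining $A^*(s^0)$ is understood with the same probability.

Let $\mathcal C_{\rm b}\subseteq\mathcal C(p,H,\tau)$ consist of the problems in which no episode costs more than $\tau$. In this section $p\le\frac12$ and $b=\lfloor1/p\rfloor$.

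### 5.1 Full Observation

**Theorem 3.** Let $k\ge1$ and $D\ge0$ be integers with $kD<H$ and $\Lambda p^{D+1}<2\varepsilon$. Any curriculum that solves every fully observed problem in $\mathcal C_{\rm b}$, or determines $A^*(s^0)$ for each of them, has
$$n\ge\tfrac13\,b^{\,H-kD-1}.$$

**Proof.** See Appendix C. ∎

**Corollary 2.** Consider fully observed problems in $\mathcal C_{\rm b}$ and curricula without simulator calls.

(i) If $\Lambda/\varepsilon>2p^{-\lceil H/k\rceil}$, then $k$ stages determine all viable inputs. For any $\eta>0$, one further stage of spread $4\varepsilon\tau/\eta$ gives a feasible policy of cost at most $K^*+\eta$.

(ii) If $\Lambda/\varepsilon<2p^{-\lceil H/k\rceil}$, then no $k$-stage curriculum solves all these problems, and none determines $A^*(s^0)$ for all of them.

**Proof.** See Appendix C. ∎

Thus no other choice of rewards improves on the threshold of (5). Simulator calls help little: by Theorem 3, $n$ calls cover at most $1+\log_b(3n)$ further time steps.

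### 5.2 Local Observations

**Theorem 4.** (i) One stage of spread $18\varepsilon p^{-H}$ solves every problem in $\mathcal C_{\rm b}$, for any observation pattern.

(ii) There is an absolute constant $c_0>0$ with the following property. If $H\ge3$, $k\ge1$ and $\Lambda\ge\varepsilon$, every curriculum that solves all two-agent problems in $\mathcal C_{\rm b}$ satisfies
$$n+k\,\frac{\Lambda}{\varepsilon}\,H\ln b\ \ge\ c_0\,b^{H-2}.$$

**Proof.** See Appendix D. ∎

For fixed integer $1/p$ and $n=0$, the two bounds on $\Lambda/\varepsilon$ differ by a factor $O(kH)$. Full observation therefore cannot be dropped from Corollary 2(i).

**Remark 2.** The lower bounds are worst-case over the solver's errors and over state spaces of unrestricted size. They do not exclude efficient methods for small tabular models, such as [10].

## 6. Example

The following example is computed exactly; no training runs are involved. Let $x(t+1)=x(t)+u(t)+w(t)$ with $x(0)=0$, $F=[1,\infty)$, $C=\mathbb R$, $c=|u|$ and $H=24$. One burn is available: $U(0)=\{0,1\}$, and $U(t)=\{0\}$ afterwards. The drift $w$ equals $1$ with probability $0.9$ and $0$ otherwise.

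Only burning is feasible, since coasting fails if the drift never comes. The weights $\alpha=10$, $\lambda=10.5$, $\beta=0$, $\mu=-0.12$ used in [1] satisfy the noiseless conditions with $\tau=1$. However, burning returns $9.88$ and coasting returns $10(1-10^{-24})$. Reversing this order requires $\alpha>1.2\times10^{23}$.

For the whole class with $p=0.1$ and $H=24$, Corollary 2 gives the following thresholds.

| Stages $k$ | 1 | 4 | 8 | 12 | 24 |
|---|---|---|---|---|---|
| Critical $\Lambda/\varepsilon$ | $2\times10^{24}$ | $2\times10^{6}$ | $2000$ | $200$ | $20$ |

## 7. Conclusion

We extended the reward design of [1] to stochastic disturbances and made its conditions necessary as well as sufficient. A single reward needs weights of order $p^{-H}$. With full observation, $k$ stages lower the critical ratio of spread to error to exactly $2p^{-\lceil H/k\rceil}$. With local observations, exponential growth persists for any polynomial number of stages. The curriculum relies on uniformly accurate critics, and the corresponding trade-off for critics that are accurate only on average remains open.

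## References

[1] J. Ni, F. Li, X. Jin, X. Peng, Y. Tang. Reinforcement learning based constrained optimal control: an interpretable reward design. arXiv:2502.10187, 2025.

[2] P.-F. Massiani, S. Heim, F. Solowjow, S. Trimpe. Safe value functions. *IEEE Trans. Automatic Control*, 2023.

[3] G. Thomas, Y. Luo, T. Ma. Safe reinforcement learning by imagining the near future. *NeurIPS*, 2021.

[4] L. Zhang et al. Penalized proximal policy optimization for safe reinforcement learning. *IJCAI*, 2022.

[5] G. Nangue Tasse, T. Love, M. Nemecek, S. James, B. Rosman. ROSARL: Reward-only safe reinforcement learning. arXiv:2306.00035, 2023.

[6] A. Sootla et al. Sauté RL: Almost surely safe reinforcement learning using state augmentation. *ICML*, 2022.

[7] O. So, C. Ge, C. Fan. Solving minimum-cost reach avoid using reinforcement learning. arXiv:2410.22600, 2024.

[8] J. Pan, T. Wu, Y. Xue, B. Xue. Stochastic minimum-cost reach-avoid reinforcement learning. arXiv:2605.11975, 2026.

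[9] D. P. Bertsekas, I. B. Rhodes. On the minimax reachability of target sets and target tubes. *Automatica*, 7, 1971.

[10] A. Castellano, H. Min, J. A. Bazerque, E. Mallada. Learning to act safely with limited exposure and almost sure certainty. arXiv:2105.08748, 2021.

[11] Z. Wang, Z. Zhang. Monotone viability learning for offline safe reinforcement learning. arXiv:2611.07616, 2026.

[12] Z. Feng, A. F. Sahin, S. Thorup, S. Bansal. Gradient-free neural Hamilton–Jacobi reachability for scalable safety-critical control. arXiv:2609.14087, 2026.

[13] B. Thananjeyan et al. Recovery RL: Safe reinforcement learning with learned recovery zones. *IEEE Robotics and Automation Letters*, 2021.

[14] A. Y. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. *ICML*, 1999.

[15] M. Grześ. Reward shaping in episodic reinforcement learning. *AAMAS*, 2017.

[16] T. Lew, L. Janson, R. Bonalli, M. Pavone. A simple and efficient sampling-based algorithm for general reachability analysis. *L4DC*, 2022.

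[17] A. Chakrabarti, G. Cormode, A. McGregor. Robust lower bounds for communication and stream computation. *Theory of Computing*, 12(10), 2016.

[18] B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 5, 1992.

[19] A. A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 106, 1992.

[20] F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

## Appendix A. Proof of Theorem 1

Put $\kappa=\min\{\alpha,\lambda\}$. Here and below, the *goal* is a fixed point of $F\cap C$.

**Step 1. Prove sufficiency.** Assume (4). A feasible policy has $J=\alpha-|\mu|K$. Apart from costs, a failed episode earns $\alpha-\lambda$, $0$ or $-\lambda$, each of which is at most $\alpha-\kappa$.

An infeasible policy fails on some disturbance sequence of length at most $H$, and this sequence has probability at least $p^H$. Hence its return satisfies
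$$J\le\alpha-\kappa p^H. \tag{7}$$
By (4), this is less than $\alpha-|\mu|\tau$, which some feasible policy attains or exceeds. The maximizers are therefore exactly the feasible policies of least cost.

**Step 2. Show that $\beta=0$ and $\mu<0$ are necessary.** Let two inputs at $s^0$ both lead to the goal. Give them costs $0$ and $\eta\in(0,\tau]$ and guidance values $0$ and $\rho/2$, respectively. Set all other costs and guidance values to zero.

The second input gains $\beta\rho/2-|\mu|\eta$ over the first. If $\mu=0$, or if $\beta>0$ and $\eta$ is small, it is a maximizer but not a solution.

**Step 3. Show that the threshold is necessary.** Let $\beta=0$ and $\mathbb P(w=1)=p$. At time $0$, the input *pay* costs $\tau$ and leads to the goal. The input *free* starts a costless chain with no further choices. The system advances along the chain while $w=1$ and otherwise jumps to the goal.

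Place the end of the chain, reached at time $H$, in $F\setminus C$ if $\lambda\le\alpha$, and in $C\setminus F$ otherwise. Then *free* is infeasible and returns $\alpha-\kappa p^H$. It is a maximizer whenever $\kappa p^H\le|\mu|\tau$. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

We prove by induction on $j$ that $A^*(s)\subseteq A_j(s)$, with equality for $t\ge H-jL$. This implies that $B_j$ contains no viable state and contains every nonviable state with $t\ge H-jL$. The case $j=0$ holds because no state at time $H$ is running.

**Step 1. Show that viable inputs are retained.** A viable input followed by viable inputs never meets $B_{j-1}$. Thus $Q_{G_j}(s,u)=0$ and $\hat Q_j(s,u)\ge-\varepsilon$.

**Step 2. Show that nonviable inputs are rejected.** Let $u$ be nonviable at $s=(x,t)$, where $t\ge H-jL$. It has a nonviable successor, and so does every input at a nonviable running state.

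Hence, for any continuation, some disturbance sequence of length at most $L$ keeps the state nonviable until it fails or reaches time $t+L\ge H-(j-1)L$. In both cases it enters $B_{j-1}$. Therefore
$$\hat Q_j(s,u)\le-\Lambda p^L+\varepsilon<-\varepsilon.$$
This proves (i). Also, since $\Lambda p>2\varepsilon$, stage 1 rejects every input that has a failed successor, whatever the time.

**Step 3. Bound the return of a nonviable input.** Put $q=p^{\max\{H-kL,0\}}$. Let $s=(x,t)$ be viable and running, and suppose that $\pi(s)$ is nonviable.

If $t\ge H-kL$, this input is rejected. Otherwise, follow nonviable successors. Either the path meets an input with a failed successor, or it reaches a nonviable running state at time $H-kL$. In both cases a rejected input is used by that time.

So a rejection occurs with probability at least $q$. Episodes with a rejection return at most $-\lambda$, and all others return at most $\alpha$. By Step 1, $\tilde\pi$ is never rejected. Hence
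$$\bar J(s,\pi)\le\alpha-(\alpha+\lambda)q=\alpha-|\mu|\bar\tau-\Delta\le\bar J(s,\tilde\pi)-\Delta. \tag{8}$$

**Step 4. Identify the maximizers.** Let $\pi$ be infeasible. With positive probability it uses a first nonviable input, necessarily at a viable state. By (8), switching permanently to $\tilde\pi$ at that moment strictly increases the expected return.

Consider the final stage with the inputs at each $s$ restricted to $\{\pi(s),\tilde\pi(s)\}$. Only finitely many states are reachable. Backward induction therefore gives a feedback $\pi'$ that is optimal among history-dependent policies of this restricted problem. It is strictly better than $\pi$. It is also feasible, since otherwise the same switch would improve it.

Thus every infeasible policy is strictly beaten by a feasible one. Feasible policies are never rejected and have $\bar J=\alpha-|\mu|K$. The maximizers are therefore the solutions of (2).

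Finally, by (8), a feedback that is $\delta$-optimal from all viable running states, with $\delta<\Delta$, uses only viable inputs there. It is feasible, and $\alpha-|\mu|K\ge\alpha-|\mu|K^*-\delta$. This proves (ii). ∎

**Step 5. Prove Corollary 1.** If some successor of $(s,u)$ lies in $B(t+1)$, the penalty has probability at least $p$, so $u$ is rejected. Retained inputs therefore keep the state outside the sets $B(t)$, and any terminal state outside these sets is successful.

Let $Z_t$ be the set of control states reachable at time $t$ under $\pi_0$ with the added perturbations. We show by backward induction that $Z_t\cap B(t)=\emptyset$. Its terminal members are successful, which also settles $t=H$. At a running member, the ball of radius $2r$ about each successor under $\pi_0$ lies in $Z_{t+1}$ and so misses $B(t+1)$. The input of $\pi_0$ then has value $0$ and is retained. In particular $x(0)\notin B(0)$, which completes the proof. ∎

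## Appendix C. Proofs of Theorem 3 and Corollary 2

We embed tree pointer jumping, a standard problem of communication complexity [17], in the dynamics. The following is a version of its round lower bound, proved here in the form that we need.

**Lemma 1.** In a complete $N$-ary tree of depth $k$, let each inner node hold a uniform pointer to a child, and let each leaf hold a uniform sign, all independently. Let $\sigma(v)$ be the sign reached by following pointers from $v$, and put $\sigma=\sigma(\text{root})$. In each of $k$ rounds, all nodes simultaneously announce one of $M_0$ symbols. Each announcement depends only on the node's datum, earlier rounds and independent public randomness. Then every event $E$ determined by the announcements and the public randomness satisfies
$$\big|\mathbb P(E\mid\sigma=1)-\mathbb P(E\mid\sigma=-1)\big|\le\sqrt{kM_0^k/N}.$$

**Proof.** Fix the public randomness, and let $T_j$ be the transcript of the first $j$ rounds. Given earlier rounds, an announcement constrains only its own node's datum. So the data stay independent, and uniform on their consistent values, after conditioning.

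Let $\mathcal F_j$ be generated by $T_j$ and the pointers at depths less than $k-j$. Put $e_j=\mathbb E\big[(\mathbb E[\sigma\mid\mathcal F_j])^2\big]$. Then $e_0=0$.

For $j\ge1$, let $v$ be the node at depth $k-j$ on the pointer path. Condition on $T_{j-1}$, the pointers at depths less than $k-j$, and the $j$th announcement of $v$. The pointer of $v$ is then uniform on a set $A$ of children and independent of all other data. The signs $\sigma(y)$ of the children are independent, with means $m_y=\mathbb E[\sigma(y)\mid T_{j-1}]$.

Revealing also all data other than the pointer of $v$ determines $\mathcal F_j$. Jensen's inequality and conditional independence give
$$e_j\le\mathbb E\Big[\Big(\frac1{|A|}\sum_{y\in A}\sigma(y)\Big)^2\Big]\le\mathbb E\Big[\frac1{|A|}\sum_{y\in A}m_y^2\Big]+\mathbb E\frac1{|A|}=e_{j-1}+\mathbb E\frac1{|A|}.$$
The equality holds because $\mathbb E[\sigma\mid\mathcal F_{j-1}]=m_y$ for the child $y$ to which $v$ points.

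With all other data fixed, the possible sets $A$ partition the $N$ children according to the first $j$ announcements of $v$. There are at most $M_0^j$ classes, so $\mathbb E[1/|A|]\le M_0^j/N$. Hence $e_k\le kM_0^k/N$.

The difference in the lemma equals $|\mathbb E[\sigma(2\cdot\mathbf 1_E-1)]|$, which is at most $\sqrt{e_k}$. Averaging over the public randomness finishes the proof. ∎

We prove Theorem 3 for $D\ge1$ in Steps 1–4.

**Step 1. Construct the problems.** Let $W=[b]$. Each $w<b$ has probability $p$, and $w=b$ has the remaining probability, which is at least $p$. Put $h=H-kD-1$ and $m=b^h$.

The only choice is at $s^0$. The input *pay* costs $\tau$ and leads to the goal. All other costs are zero. Under *free*, the first $h$ disturbances steer the system down a known $b$-ary tree to one of $m$ endpoints. If $h=0$, the only endpoint is $s^0$ with the input *free*.

Each endpoint $i$ is the root of its own copy of the tree in Lemma 1, called *component $i$*. We call the nodes of a component *junctions*, and insert $D-1$ intermediate states on each edge. Within a component, the system jumps to the goal if $w\ne1$. If $w=1$, it moves as follows:

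- from an intermediate state, one step along its edge;
- from an inner junction, one step along the edge selected by the pointer;
- from a leaf junction, at time $H-1$, to the goal if the sign is $+1$, and out of $C$ if it is $-1$.

Only $f$ depends on the pointers and signs. The problem lies in $\mathcal C_{\rm b}$, and *free* is feasible exactly when every component has $\sigma=+1$.

**Step 2. Construct a solver.** Subtract known offsets so that $G\in[0,\Lambda]$; they are added back to the answers. Call a step with $w=1$ at a junction a *crossing*. Two crossings require $D+1$ consecutive outcomes $w=1$ from the first junction met. From any start, this has probability at most $p^{D+1}$.

Let $G'=\Lambda/2$ on episodes with at least two crossings, and $G'=G$ otherwise. There are no choices after the first input, so
$$|\mathbb E[G']-Q_G(s,u)|\le\tfrac12\Lambda p^{D+1}<\varepsilon.$$
The solver rounds $\mathbb E[G']$ to the nearest multiple of $\varepsilon-\frac12\Lambda p^{D+1}$. This is a valid critic. Each answer takes at most $M$ values, where $M$ does not depend on $N$.

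The solver returns the greedy input at $s^0$ as its policy. This is $2\varepsilon$-optimal and reveals nothing beyond the critic.

**Step 3. View stages as rounds.** Fix $i$ and the data of all other components. An episode with at most one crossing uses only the datum of the first junction it meets. So each answer depends on at most one datum of component $i$.

Conversely, the root of component $i$ affects at most $h+1\le H$ answers. Any other junction affects at most $D\le H$ answers, namely those at itself and on its incoming edge. A stage is therefore one round of Lemma 1 with $M_0=M^H$.

**Step 4. Account for simulator calls.** Choose $i$ uniformly from $[m]$. Draw component $i$ as in Lemma 1, and draw the others independently, conditioned on $\sigma=+1$. Treat $i$, the other components, the curriculum's coins and the simulator noise as public randomness.

Let $E$ be the event that the curriculum calls the simulator in component $i$ or outputs *pay*. Until such a call, the run can be reproduced from the announcements. Hence Lemma 1 applies to $E$.

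If component $i$ has $\sigma=-1$, only *pay* is feasible, so $E$ has probability at least $2/3$.

If it has $\sigma=+1$, then $K^*=0$, so *pay* is output with probability at most $1/3$. In this case the problem is independent of $i$, and the solver is defined without reference to $i$. A call therefore falls in component $i$ with probability at most $n/m$. Lemma 1 gives
$$\frac13-\frac nm\le\sqrt{kM^{Hk}/N}.$$
Letting $N\to\infty$ yields $n\ge m/3$. Determining $A^*(s^0)$ solves these problems, so the bound applies to that task too.

**Step 5. Treat $D=0$.** Use components of depth $0$, and replace $G$ by $\Lambda/2$ whenever a crossing occurs. The error is at most $\Lambda p/2<\varepsilon$, and no answer depends on a sign. Step 4 then gives $1/3-n/m\le0$. ∎

**Step 6. Prove Corollary 2.** Part (ii) is Theorem 3 with $D=\lceil H/k\rceil-1$. The first claim of (i) is Theorem 2(i) with $L=\lceil H/k\rceil$.

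For the second claim, run the final stage from $s^0$ with $\mu=-2\varepsilon/\eta$, $\alpha=|\mu|\tau$ and $\lambda=0$. Cap the accumulated cost at $\tau$, which affects no actual episode. The spread is at most $2|\mu|\tau=4\varepsilon\tau/\eta$.

In the returned policy, replace each rejected input at a viable state by a retained one. The new policy is feasible. The episodes that change previously returned at most $0$, and now return at least $\alpha-|\mu|\tau=0$. So the new policy is still $2\varepsilon$-optimal, and its cost is at most $K^*+2\varepsilon/|\mu|=K^*+\eta$. ∎

## Appendix D. Proof of Theorem 4

**Step 1. Prove (i).** Use (3) from $s^0$ with $\alpha=\lambda=7\varepsilon p^{-H}$, $\beta=0$ and $\mu=-4\varepsilon/\tau$, capping the accumulated cost at $\tau$. The spread is at most $18\varepsilon p^{-H}$.

Feasible policies return at least $\alpha-4\varepsilon$. By (7), infeasible ones return at most $\alpha-7\varepsilon$. A $2\varepsilon$-optimal policy is therefore feasible, with excess cost at most $2\varepsilon/|\mu|=\tau/2$.

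**Step 2. Recall set disjointness.** We use the following theorem [18, 19]. There is $c_1>0$ such that every public-coin two-party protocol that decides whether $X,Y\subseteq[N]$ intersect, with error at most $0.45$ on every input, exchanges at least $c_1N$ bits in the worst case.

By the minimax theorem, there is an input distribution on which every deterministic protocol with fewer than $c_1N$ bits errs with probability above $0.45$. Constant protocols show that each of the two answers has probability below $0.55$. Let $\xi_0$ and $\xi_1$ be the conditional distributions on disjoint and intersecting pairs.

If such a protocol accepts with probability $a_0$ under $\xi_0$ and $a_1$ under $\xi_1$, then $0.45<0.55(1-a_1+a_0)$. Hence
$$a_1-a_0\le2/11. \tag{9}$$
By averaging, (9) also holds with public coins. We take $N$ to be the least integer with
$$c_1N>2kH\lceil\log_2(\Lambda/\varepsilon+2)\rceil. \tag{10}$$

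**Step 3. Construct the problems.** Use the disturbances, the inputs *pay* and *free*, and the known tree of Appendix C, now with depth $H-2$ and $m=b^{H-2}$ endpoints.

Endpoint $i$ hides two sets $X_i,Y_i\subseteq[N]$. From it, the system moves to $(i,X_i)$ if $w=1$, and to $(i,Y_i)$ otherwise. The state space contains every pair $(i,Z)$ with $Z\subseteq[N]$. At time $H-1$ the input is some $(i',z)\in[m]\times[N]$. From $(i,Z)$, it leads out of $C$ if $i'=i$ and $z\notin Z$, and to the goal otherwise. There are no other choices.

One agent chooses all inputs and observes only the time. The other carries the state. Thus $|\Pi|=2mN$, and a feasible policy starting with *free* exists exactly when $X_i\cap Y_i\ne\emptyset$ for some $i$.

**Step 4. Construct the critic.** For a starting pair in the known tree, other than $(s^0,\textit{pay})$,
$$Q_G(s,u)=\sum_i\mathbb P(\text{reach }i\mid s,u)\big[p\,v_{s,u}(i,X_i)+(1-p)\,v_{s,u}(i,Y_i)\big].$$
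Here $v_{s,u}(i,Z)$ is the known maximum of $G$, over the input at time $H-1$, on the path through $(i,Z)$. The solver rounds each of these values to the nearest multiple of $\varepsilon$. All other action values are independent of the hidden sets and are returned exactly.

Each hidden set enters fewer than $H$ rounded values per stage, and each such value has at most $\Lambda/\varepsilon+2$ possibilities.

**Step 5. Construct the returned policy.** Let $J_\nu(\pi)$ be the expected return from the restart distribution. Following the exponential mechanism [20], draw $\pi$ from
$$P(\pi)\propto e^{\theta J_\nu(\pi)},\qquad\theta=\frac{\ln(200kmN)}{2\varepsilon}.$$
A draw is more than $2\varepsilon$ suboptimal with probability at most $2mNe^{-2\theta\varepsilon}=1/(100k)$. Replacing such draws by optimal policies gives a valid solver. So with the uncorrected draws, the curriculum still succeeds with probability at least $2/3-1/100$.

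Let $\nu_i$ be the probability of visiting endpoint $i$ from $\nu$ when *free* is used. These numbers are known, and $\sum_i\nu_i\le1$. The spread bound lets us write $J_\nu=J^{-i}+J^i$, where $J^{-i}$ does not depend on $(X_i,Y_i)$ and $0\le J^i\le\Lambda\nu_i$.

With $P^{-i}\propto e^{\theta J^{-i}}$, it follows that
$$P\ge e^{-\theta\Lambda\nu_i}P^{-i}.$$
A draw from $P$ can therefore be generated by drawing from $P^{-i}$ with probability $e^{-\theta\Lambda\nu_i}$, and from a residual law otherwise. Say that $i$ is *touched* if the residual law is used or the simulator is called at endpoint $i$.

**Step 6. Derive a protocol.** Two parties hold $X$ and $Y$. Using public coins, they choose $i$ uniformly and draw all other pairs independently from $\xi_0$. They set $(X_i,Y_i)=(X,Y)$ and simulate the curriculum until it ends or $i$ is touched. They accept if $i$ is touched or the output starts with *free*.

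They need exchange only the rounded values of Step 4. By (10), this takes fewer than $c_1N$ bits.

Under $\xi_1$ we have $K^*=0$, so $a_1\ge2/3-1/100$.

Under $\xi_0$, every policy starting with *free* is infeasible. Moreover, the law of the full run of the curriculum does not depend on $i$. A stage touches $i$ with conditional probability at most $\theta\Lambda\nu_i$. Averaging over $i$ gives
$$a_0\le\frac13+\frac1{100}+\frac{n+k\theta\Lambda}{m}.$$
Together with (9), this yields
$$n+k\theta\Lambda\ge\Big(\frac13-\frac1{50}-\frac2{11}\Big)m>\frac m8. \tag{11}$$

**Step 7. Simplify the bound.** If $k\Lambda/\varepsilon\ge m$, claim (ii) is immediate. Otherwise $k<m$ and $\Lambda/\varepsilon<m$. Since $H\le m+1$, the choice (10) gives $N=O(m^3)$.

As $m\ge2$, we obtain $\ln(200kmN)=O(\ln m)=O(H\ln b)$, with absolute constants. Substituting this into (11) proves (ii). ∎
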